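# On the Hardness of Right Population Minimizers for Conformal Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal divergence rescales a Bregman divergence by a factor that depends on its right argument. Nock, Nielsen and Amari gave the left population minimizer in closed form. For total Bregman divergences and their $L_p$ variants, they described the right population minimizers as nearest points on the graph of the generator. We study how far this description can be turned into an algorithm. First, for fixed rational $1<p\le2$ and $\kappa>1$, when the input includes a generator of condition number $\kappa$, the threshold of polynomial-time approximation is exactly $\sqrt\kappa$, unless P = NP. Second, one fixed total Bregman divergence, a normalized Kullback–Leibler divergence on probability tables, admits no constant ratio unless P = NP. Third, no factor that is a function of the gradient escapes without giving up robustness. If its left minimizer has sensitivity $\Gamma$ to outliers in dimension $d$, and the generator is part of the input, then ratio $\alpha$ is NP-hard whenever $\alpha\Gamma\le d^{1/4-\epsilon}$. With $N$ queries to the generator, where $N$ is superpolynomial and subexponential in $d$, the optimal tradeoff is $\alpha\Gamma=(1+o(1))\sqrt{d/(2\ln N)}$. All our lower bounds use samples of two points.

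## 1 Introduction

Centroid-based clustering repeatedly replaces a cluster by a *population minimizer*, a point of least average distortion to the cluster. A divergence is therefore useful only if its minimizers can be found. For ordinary Bregman divergences this is easy: the right minimizer is the sample average, and the left one is an average of gradients [2].

Total Bregman divergences [3] divide a Bregman divergence by $\sqrt{1+\|\nabla\varphi\|_2^2}$, where $\varphi$ is the generator. Nock, Nielsen and Amari [1] placed them in the larger class of conformal divergences. They showed that the left minimizer remains a weighted average, which is robust to outliers if the factor decays fast enough. For total Bregman divergences, and for $L_p$ variants with $p=2k/(2k-1)$, they proved that the right minimizers are the points of the graph of $\varphi$ nearest to a point above it. In dimension one they also located a critical point in an explicit interval. Conformal divergences have since been studied through comparative convexity [4], tempered exponential measures [5] and polarity [6]. To our knowledge, no hardness result is known for their right minimizers.

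Two improvements of [1] suggest themselves. One could look for an efficient algorithm in higher dimension, or for another factor that keeps the left minimizer robust and makes the right one easy. In this paper we bound both. Our contribution includes:

- the exact approximation threshold, $\sqrt\kappa$, for all the $L_p$ divergences of [1] when the input includes a generator of condition number $\kappa$ (Theorem 1);
- a fixed total Bregman divergence for which every constant ratio is NP-hard, the only input being two points (Theorem 2);
- a proof that robustness forces NP-hardness over input generators, for every factor that is a function of the gradient (Theorem 3);
- the corresponding tradeoff for query algorithms, with its sharp leading constant (Theorem 4).

Several ingredients come from elsewhere. Lemma 1 is a case of the duality formula for the distance to the complement of a convex set [7]. Encoding a two-prover game in a quadratic objective goes back to Bellare and Rogaway [8], and Brieden [9] proved that norm maximization over polytopes has no constant ratio. The order $\sqrt{d/\log d}$, and the spherical cap arguments behind it, appear in the work of Brieden et al. [10] on radii of convex bodies. Dobzinski and Vondrák [11] used list decoding to turn query bounds into computational hardness for submodular problems.

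Section 2 gives definitions and Section 3 restates the geometry of right minimizers. Section 4 treats total Bregman and $L_p$ divergences, and Section 5 treats arbitrary factors. Section 6 discusses the results and Section 7 concludes. Proofs are in the Appendix (Section 8).

## 2 Definitions

A *generator* is a $C^2$ function $\varphi:\mathbb R^d\to\mathbb R$ with positive definite Hessian $\mathrm H\varphi$. It has *condition number* $\kappa$ if $\lambda I\preceq \mathrm H\varphi\preceq\kappa\lambda I$ everywhere, for some $\lambda>0$. A *factor* is a $C^1$ function $f:\mathbb R^d\to(0,\infty)$. Together they define
$$
D_{\varphi,f}(x:y)= f(\nabla\varphi(y))\,D_\varphi(x:y),\qquad
D_\varphi(x:y)=\varphi(x)-\varphi(y)-(x-y)^\top\nabla\varphi(y).
$$
Up to a change of coordinates, this is the class of [1, Theorem 4]. The $L_p$ divergences use $f_p(\eta)=1/\|(\eta,1)\|_p$, and total Bregman divergences are the case $p=2$. We write $q$ for the Hölder conjugate of $p$.

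For a sample $\mathcal S=\{x_1,\dots,x_n\}$, let $\bar x$ and $\bar\varphi$ be the averages of the $x_i$ and of the $\varphi(x_i)$. Put $c=\bar\varphi-\varphi(\bar x)\ge0$. The right population minimizers minimize
$$
J(\mu)=\frac1n\sum_i D_{\varphi,f}(x_i:\mu)=f(\nabla\varphi(\mu))\,\bigl(c+D_\varphi(\bar x:\mu)\bigr).\tag{1}
$$

**Definition 1.** Let $J^*=\inf J$. An *$\alpha$-minimizer* is a point $\mu$ with $J(\mu)\le\alpha J^*$.

**Definition 2.** A family of generators indexed by strings is *explicit* if $\varphi(x)$ and $\nabla\varphi(x)$ can be computed to $b$ bits, at rational $x$, in time polynomial in $b$ and the lengths of the string and of $x$. Ratio $\alpha$ is *NP-hard* if, for some explicit family, a polynomial-time algorithm returning a rational $\alpha$-minimizer from the string and a rational sample would imply P = NP.

We next quantify robustness. Put $\eta_i=\nabla\varphi(x_i)$, and let $\bar f$ be the average of the $f(\eta_i)$. By [1, Lemma 1], the gradient at the left minimizer is $\bar\eta=\sum_i f(\eta_i)\eta_i/(n\bar f)$. An outlier of gradient $\eta_*$ and weight $\epsilon$ moves it by
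$$
\epsilon\,\frac{f(\eta_*)(\eta_*-\bar\eta)}{(1-\epsilon)\bar f+\epsilon f(\eta_*)} .
$$

**Definition 3.** The *sensitivity* of a factor is
$$
\Gamma(f)=\sup\ f(\eta_*)\,\|\eta_*-\bar\eta\|_2/\bar f ,
$$
where the supremum is over all $\eta_*\in\mathbb R^d$ and all finite families $(\eta_i)$ in the Euclidean unit ball.

Thus $\Gamma(f)$ is the largest influence of an infinitesimal outlier, measured in gradient coordinates. It is finite exactly when $(1+\|\eta\|_2)f(\eta)$ is bounded, which is the decay assumed in [1, Lemma 4].

## 3 Right population minimizers as shortest exits

Call $(h,s)\in\mathbb R^d\times\mathbb R$ an *exit* if
$$
\varphi(\bar x+h)+s\ge\bar\varphi .
$$
Equivalently, the displacement $(h,-s)$ takes $(\bar x,\bar\varphi)$ onto or below the graph of $\varphi$. We need a form of [1, Theorem 1] that covers all norms and approximate solutions.

**Lemma 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^{d+1}$ with dual norm $\|\cdot\|_*$. Define $J$ by (1) with $f(\eta)=1/\|(\eta,1)\|_*$, smooth or not.*

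*(i) Every exit satisfies $J(\bar x+h)\le\|(h,s)\|$.*

*(ii) For every $\mu$, there is an extreme point $e$ of the unit ball such that $J(\mu)e$ is an exit.*

*Hence $J^*$ is the least norm of an exit.*

(Proof in Subsection 8.1.)

## 4 Total Bregman and $L_p$ divergences

### 4.1 Case of a bounded condition number

A simple strategy is to replace $\varphi$ by its isotropic quadratic minorant at $\bar x$, and solve
$$
\min\ \|(h,s)\|_q\quad\text{subject to}\quad s+\nabla\varphi(\bar x)^\top h+\tfrac\lambda2\|h\|_2^2\ge c .\tag{2}
$$
This uses a single gradient. For $p=2$ one may take $h$ along that gradient, and (2) reduces to a cubic equation, as for the total square loss in [1]. Unless P = NP, no polynomial-time algorithm has a better constant guarantee.

**Theorem 1.** *Fix rationals $1<p\le2$ and $\kappa>1$, and let $f=f_p$.*

*(i) If $\lambda I\preceq\mathrm H\varphi\preceq\kappa\lambda I$ and $(h,s)$ solves (2), then $\bar x+h$ is a $\sqrt\kappa$-minimizer. For explicit generators with $\lambda$ given, ratio $\sqrt\kappa+\epsilon$ is achievable in polynomial time for every $\epsilon>0$.*

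*(ii) Every constant ratio $\alpha<\sqrt\kappa$ is NP-hard. This holds even for real-analytic generators with $I\preceq\mathrm H\varphi\preceq\kappa I$ and the sample $\{\mathbf 1,-\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector.*

(Proof in Subsection 8.2.) In particular, hardness already appears for generators whose Hessian is uniformly as close as we like to that of the square loss.

### 4.2 Case of a fixed divergence

In applications the divergence is chosen once and only the sample varies. This does not remove the difficulty.

Let $\mathcal T_m$ be the set of positive arrays $y=(y_{ij}(a,b))$, with $i,j,a,b\in\{1,\dots,m\}$, satisfying three conditions:

- each $y_{ij}$ is a probability distribution on pairs $(a,b)$;
- its first marginal depends only on $i$;
- its second marginal depends only on $j$.

On $\mathcal T_m$ define
$$
D(x:y)=\frac{\mathrm{KL}(y\,\|\,x)}{\|y\|_2},\qquad
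\mathrm{KL}(y\,\|\,x)=\sum_{i,j,a,b} y_{ij}(a,b)\ln\frac{y_{ij}(a,b)}{x_{ij}(a,b)} .\tag{3}
$$

**Theorem 2.** *The divergence (3) is a total Bregman divergence written in gradient coordinates. For every constant $\alpha$, it is NP-hard, given two rational points of some $\mathcal T_m$, to find a rational $\alpha$-minimizer in $\mathcal T_m$.*

(Proof in Subsection 8.3.)

## 5 Robustness versus approximability

We now allow any factor. Constant factors have a trivial right minimizer and infinite sensitivity. The total Bregman factor lies at the other extreme.

**Lemma 2.** *Every factor has $\Gamma(f)\ge2$, and $\Gamma(f_2)=2$.*

(Proof in Subsection 8.4.) The next theorem limits every compromise between the two. It assumes no symmetry, convexity or computability of the factors.

**Theorem 3.** *Let $0<\epsilon<1/4$. For each $d$, let $f^{(d)}$ be a factor on $\mathbb R^d$ and let $\alpha_d\ge1$. If*
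$$
\alpha_d\,\Gamma(f^{(d)})\le d^{1/4-\epsilon}
$$
*for all large $d$, then ratio $\alpha_d$ is NP-hard for these factors, even on two-point samples.*

(Proof in Subsection 8.5.)

When the generator is a black box, the tradeoff can be found exactly. An *$N$-query algorithm* knows $f$ and $\mathcal S$ and has unlimited computing power. It receives $\varphi,\nabla\varphi,\mathrm H\varphi$ at the sample points and at $N$ further points, chosen adaptively. It *has ratio* $\alpha$ if it returns an $\alpha$-minimizer with probability at least $1/2$, for every sample and every generator with $\|\nabla\varphi\|_2\le2^d$. The gradient bound serves only to make line searches finite.

**Theorem 4.** *Suppose $\ln d=o(\ln N)$ and $\ln N=o(d)$, and put $\Lambda=\sqrt{d/(2\ln N)}$.*

*(i) For every factor $f$, every $N$-query algorithm of ratio $\alpha$ satisfies $\alpha\,\Gamma(f)\ge(1-o(1))\Lambda$. This holds uniformly in $f$, and even on two-point samples.*

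*(ii) If $1\le\alpha=o(\Lambda)$, there is a factor with $\Gamma(f)\le(1+o(1))\Lambda/\alpha$ that admits a deterministic $N$-query algorithm of ratio $(1+o(1))\alpha$.*

**Corollary 1.** *For total Bregman divergences, ratio $d^{1/4-\epsilon}$ is NP-hard for every $0<\epsilon<1/4$. For $N$ as in Theorem 4, the best ratio of an $N$-query algorithm is $(1+o(1))\sqrt{d/(2\ln N)}$.*

(Proofs in Subsection 8.6.)

## 6 Discussion

**Quadratic generators.** For a quadratic generator and $p=2$, Lemma 1 asks for the least Euclidean norm under one quadratic constraint. That problem has an exact semidefinite relaxation [18, Appendix B]. All the other exponents considered in [1] remain hard. Let $\gamma_p=(\mathbb E|Z|^p)^{1/p}$ for a standard Gaussian $Z$, so that $\gamma_p<1$ when $p<2$.

**Lemma 3.** *For rational $1<p<2$ and $f=f_p$, every constant ratio $\alpha<1/\gamma_p$ is NP-hard for quadratic generators and two-point samples.*

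(Proof in Subsection 8.7.) This is a direct consequence of the matrix norm hardness of [13].

**Separable generators.** Our constructions couple the coordinates. They do not apply to sums $\varphi(x)=\sum_j\phi_j(x^j)$ of the one-dimensional examples in [1], for which short exits are easy to find. Indeed, suppose an exit of $q$-norm at most $r$ exists. Round each $|h^j|^q$, and $|s|^q$, up to a multiple of $\epsilon r^q/(d+1)$. By convexity, the signs can be chosen so that the result is still an exit. Dynamic programming over the coordinates therefore finds an exit of norm at most $(1+\epsilon)r$.

**The remaining gap.** Theorems 1 and 4 are tight, but we do not know whether Theorem 3 is. By Lemma 1 for the $1$-norm, $2d$ line searches along the coordinate axes solve the problem for $f_\infty$. Since $f_2\le f_\infty\le\sqrt{d+1}\,f_2$, they give ratio $\sqrt{d+1}$ for total Bregman divergences. We leave open the exponents between $1/4$ and $1/2$ for explicit generators.

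## 7 Conclusion

Unless P = NP, the nearest-point description of right population minimizers cannot be made efficient in general. At a fixed condition number, a one-gradient quadratic model is already optimal, and a single Kullback–Leibler example rules out all constant ratios. Among factors that depend on the gradient, large gains in approximability must be paid for with the robustness of the left minimizer.

## 8 Appendix

We use the ellipsoid method [17] and three published results.

A *Label Cover* instance consists of a simple biregular bipartite graph $(V_1,V_2,E)$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_{ij}:\Sigma_1\to\Sigma_2$ for each edge $ij$. Labels $a$ at $i$ and $b$ at $j$ satisfy the edge if $\pi_{ij}(a)=b$. The *value* is the largest fraction of edges that one labeling satisfies.

**Fact A** [14]–[16]. For every $\delta>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.

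**Fact B** [12]. Given a prime $r$, an integer $1\le k<r$ and $j$ distinct points of $\mathbb F_r^2$, one can list, in time polynomial in $r$, all polynomials of degree at most $k$ whose graph contains more than $\sqrt{kj}$ of the points.

**Fact C** [13]. For $1<p<2$, it is NP-hard to approximate $\|B\|_{q\to2}=\max_{\|h\|_q\le1}\|Bh\|_2$ within any constant ratio below $1/\gamma_p$.

### 8.1 Proof of Lemma 1

With $\eta=\nabla\varphi(\mu)$, equation (1) reads
$$
J(\mu)\,\|(\eta,1)\|_*=\bar\varphi-\varphi(\mu)+\eta^\top(\mu-\bar x).\tag{4}
$$
If $(h,s)$ is an exit and $\mu=\bar x+h$, the right side is at most $s+\eta^\top h\le\|(h,s)\|\,\|(\eta,1)\|_*$. This proves (i).

For (ii), choose an extreme point $e$ with $(\eta,1)^\top e=\|(\eta,1)\|_*$, and put $(h,s)=J(\mu)e$. Convexity and (4) give
$$
\varphi(\bar x+h)+s\ge\varphi(\mu)+\eta^\top(\bar x-\mu)+\eta^\top h+s=\bar\varphi .
$$
Finally, exits form a nonempty closed set, so a shortest one exists. ∎

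### 8.2 Proof of Theorem 1

**Part (i).** Put $G=\nabla\varphi(\bar x)$. The Hessian bounds give
$$
G^\top h+\tfrac\lambda2\|h\|_2^2\le\varphi(\bar x+h)-\varphi(\bar x)\le G^\top h+\tfrac{\kappa\lambda}2\|h\|_2^2 .
$$
By the left inequality, every feasible point of (2) is an exit.

Let $(h',s')$ be a shortest exit, of norm $J^*$, and put $\ell=s'+G^\top h'$. By the right inequality, $\ell+\kappa\lambda\|h'\|_2^2/2\ge c$. Choose the sign so that $\pm\ell\ge0$. Then $\pm\sqrt\kappa\,(h',s')$ is feasible for (2). The value of (2) is therefore at most $\sqrt\kappa J^*$, and Lemma 1(i) gives the ratio.

For the running time, take $s\ge0$ and give each $h^j$ the sign of $G^j$. In the variables $w=(s^2,(h^1)^2,\dots,(h^d)^2)$, problem (2) minimizes the convex function $\|w\|_{q/2}$ subject to a concave function being at least $c$. So the ellipsoid method applies. Unless all sample points coincide, the bound $c\ge\frac\lambda{2n}\sum_i\|x_i-\bar x\|_2^2$ lets us compute $c$ to any relative accuracy. Rounding is harmless: a pair that meets the constraint with $(1-\epsilon)c$ in place of $c$ becomes feasible after division by $1-\epsilon$.

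**Part (ii).** We first build polytopes that either contain a sign vector or are very small. A sign vector is needed because it maximizes $\|h\|_2/\|h\|_q$.

**Lemma 4.** *Fix $\epsilon>0$. Consider polytopes $P\subset\mathbb R^d$ given by rational inequalities, with $d\ge\epsilon^{-2}$, $0\in P$ and $P\perp\mathbf 1$. It is NP-hard to distinguish the following cases.*

- *Yes: $P$ contains a point of $\{-1,1\}^d$.*
- *No: $\|\eta\|_2\le\epsilon\sqrt d$ for all $\eta\in P$.*

*Proof.* Use Fact A with $\delta=\epsilon^2$. Take a Sylvester–Hadamard matrix of order $k>\max(|\Sigma_1|,\epsilon^{-2})$. Assign to the labels $a\in\Sigma_1$ distinct columns $H_a$, other than the all-ones column.

Consider families $(\nu_i)_{i\in V_1}$ of nonnegative measures on $\Sigma_1$, each of mass at most $1$, such that for every edge $ij$ the image of $\nu_i$ under $\pi_{ij}$ is a measure $\nu'_j$ depending only on $j$. Let $P$ be the set of vectors
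$$
\eta=\Bigl(\sum_a\nu_i(a)H_a\Bigr)_{i\in V_1}\in\mathbb R^d,\qquad d=k|V_1| .
$$
The map $\nu\mapsto\eta$ is linear and injective, so inequalities for $P$ can be written in polynomial time. Clearly $0\in P$ and $P\perp\mathbf 1$. A labeling that satisfies all edges gives a sign vector in $P$.

Conversely, given $\eta\in P$, label the vertices independently according to the $\nu_i$ and $\nu'_j$, placing any missing mass arbitrarily. Edge $ij$ is satisfied with probability at least $\|\nu'_j\|_2^2\ge\|\nu_i\|_2^2$. By regularity and the orthogonality of the columns, the value is at least
$$
\frac1{|V_1|}\sum_i\|\nu_i\|_2^2=\frac{\|\eta\|_2^2}{d}.
$$
So value at most $\epsilon^2$ gives the No case. ∎

Choose $0<\epsilon\le1/2$ so small that
$$
\alpha^2(1/\kappa+2\epsilon^2)<1-2\kappa\epsilon ,\tag{5}
$$
and take $P$ from Lemma 4. Write $P=\{\eta:\ell_1(\eta),\dots,\ell_M(\eta)\ge0\}$, with the affine functions $\ell_i$ scaled to be at most $1$ on $P$. Define
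$$
\beta=-\frac1M\sum_i\ell_i\ln\ell_i,\qquad
\Phi(x)=\max_{\eta\in P}\Bigl\{\eta^\top x-\tfrac12\|\eta\|_2^2+\beta(\eta)\Bigr\},
$$
and
$$
\varphi(x)=\tfrac12\|x\|_2^2+(\kappa-1)\Phi(x).
$$

On $P$, the function $\beta$ is concave with values in $[0,1]$. It is analytic in the relative interior and has infinite inward slope at the relative boundary. Hence the maximizer $\eta(x)=\nabla\Phi(x)$ lies in the relative interior. It solves $\eta-\nabla\beta(\eta)=\Pi x$, where $\Pi$ projects onto the span of $P$ and derivatives of $\beta$ are taken within that span. By the inverse function theorem, $\Phi$ is analytic and $0\preceq\mathrm H\Phi\preceq I$. Thus $I\preceq\mathrm H\varphi\preceq\kappa I$. The maximization is strongly concave, so the ellipsoid method makes this family explicit.

Since $P\perp\mathbf 1$, we have $\Phi(\pm\mathbf 1)=\Phi(0)$. For the sample $\{\pm\mathbf 1\}$, the exits are therefore the pairs with
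$$
\tfrac12\|h\|_2^2+(\kappa-1)\bigl(\Phi(h)-\Phi(0)\bigr)+s\ge d/2 .\tag{6}
$$

*Yes case.* Let $z\in P$ be a sign vector, and define $t>0$ by $\kappa t^2=1+2(\kappa-1)/d$. Then $t\le1$, so $tz\in P$ and $\Phi(tz)\ge t^2d/2$. Also $\Phi(0)\le1$. Hence $(tz,0)$ satisfies (6), and
$$
J^*\le t\,d^{1/q}\le\sqrt{1/\kappa+2\epsilon^2}\;d^{1/q}.
$$

*No case.* Here $\Phi$ is $\epsilon\sqrt d$-Lipschitz. Suppose an exit has norm $r\,d^{1/q}$ with $r\le1$. Since $q\ge2$, we have $\|h\|_2\le r\sqrt d$ and $s\le\sqrt d\le\epsilon d$. Then (6) gives $r^2/2+\kappa\epsilon\ge1/2$. Hence
$$
J^*\ge\sqrt{1-2\kappa\epsilon}\;d^{1/q}.
$$

By (5), evaluating $J$ at an $\alpha$-minimizer distinguishes the two cases. ∎

### 8.3 Proof of Theorem 2

*The divergence.* The uniform array $y^0$ has $m^4$ entries equal to $m^{-2}$, so $\|y^0\|_2=1$. It is orthogonal to $y-y^0$ for every $y\in\mathcal T_m$. Let $\eta(y)\in\mathbb R^d$ be orthonormal coordinates on the affine hull of $\mathcal T_m$, with origin $y^0$. Then $\|y\|_2^2=1+\|\eta(y)\|_2^2$.

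The function $\varphi^\star(\eta)=\sum y\ln y$ has a bounded domain, a positive definite Hessian, and a gradient that diverges at the boundary. Its conjugate $\varphi$ is therefore a generator on $\mathbb R^d$. Put $v(y)=\nabla\varphi^\star(\eta(y))$. Then $\nabla\varphi(v(y))=\eta(y)$, and
$$
D_\varphi(v(x):v(y))=D_{\varphi^\star}(\eta(y):\eta(x))=\mathrm{KL}(y\,\|\,x).
$$
Thus (3) equals $D_{\varphi,f_2}(v(x):v(y))$.

*The sample.* Take an instance from Fact A with $\delta<1$. Choose a multiple $m$ of $|V_1||V_2|$ that exceeds $1/\delta$ and both alphabet sizes. On each side, replace every vertex by the same number of copies, so that both sides have $m$ vertices, and join all copies of adjacent vertices. This preserves biregularity. It also preserves the value, as one sees by keeping a random copy of each vertex. Identify both alphabets with subsets of $\{1,\dots,m-1\}$.

Call an entry $(i,j,a,b)$ *bad* if $a=m$, or $b=m$, or $ij$ is an edge and $(a,b)$ is not a satisfying pair of labels for it. Call the other entries *good*. Put $A=8m$ and $B=Am^4$. The sample consists of two arrays $x$ and $x'$.

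- For $a,b<m$, let $x_{ij}(a,b)$ be $2^{-A}$ on good entries and $2^{-A-B}$ on bad ones. Fill the last row and column so that both marginals give mass $1/(2m)$ to each label below $m$, and the remaining mass to $m$. These entries are positive because $m2^{-A}<1/(2m)$ and label $m$ has mass above $1/2$.
- Let $x'_{ij}(a,b)=\nu(a)\nu(b)$, where $\nu(m)=2^{-A-B}$ and the other labels share the remaining mass equally. Then $\nu(a)\ge1/m$ for $a<m$.

Both arrays lie in $\mathcal T_m$ and have polynomial size. The cost of $y$ is $(\ln2)/2$ times $\psi(y)/\|y\|_2$, where
$$
\psi(y)=2\sum y\log_2y+\sum y\log_2\frac1{xx'} .
$$
The first term lies in $[-4m^2\log_2m,\,0]$. The coefficient $\log_2(1/(xx'))$ lies in $[A,A+2\log_2m]$ on good entries, and is at least $A+B$ on bad ones. Let $\tau(y)$ be the total mass of $y$ on bad entries. Since $y$ has total mass $m^2$,
$$
\psi(y)\ge Am^2/2+B\,\tau(y).\tag{7}
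$$

*Value $1$.* A satisfying labeling gives a $0/1$ array in the closure of $\mathcal T_m$, supported on good entries. It has norm $m$ and $\psi\le2Am^2$. By continuity, $\inf\psi(y)/\|y\|_2\le2Am$.

*Value at most $\delta$.* Every $y\in\mathcal T_m$ has $\|y\|_2\le m$. If $\tau(y)>\delta$, then (7) gives $\psi(y)/\|y\|_2\ge B\delta/m\ge Am/\delta$.

Suppose instead that $\tau(y)\le\delta$. Let $y_i$ and $y'_j$ be the two marginals of $y_{ij}$. Label the vertices independently according to them, replacing invalid labels arbitrarily. Edge $ij$ is satisfied with probability at least
$$
\sum_{a\in\Sigma_1}y_i(a)\,y'_j(\pi_{ij}(a))\ge\sum_{a\in\Sigma_1}y_i(a)\,y_{ij}(a,\pi_{ij}(a))\ge\|y_i\|_2^2-\delta .
$$
The last step uses $\|y_i\|_2^2=\sum_{a,b}y_i(a)y_{ij}(a,b)$, a sum to which bad entries contribute at most $\delta$. By regularity, $\sum_i\|y_i\|_2^2\le2\delta m$. Since $\|y_{ij}\|_2\le\|y_i\|_2$, we get $\|y\|_2\le m\sqrt{2\delta}$.

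In both cases $\psi(y)/\|y\|_2\ge Am/(2\sqrt{2\delta})$. If $\delta$ is chosen so that $4\alpha\sqrt{2\delta}<1$, the cost of an $\alpha$-minimizer decides the instance. ∎

### 8.4 Proof of Lemma 2

Take two antipodal unit vectors. Use the one with the smaller value of $f$ as the sample, and the other as the outlier. This gives $\Gamma(f)\ge2$.

For $f_2$, samples in the unit ball have $\bar f\ge1/\sqrt2$. Moreover,
$$
f_2(\eta_*)\|\eta_*-\bar\eta\|_2\le\frac{\|\eta_*\|_2+1}{\sqrt{1+\|\eta_*\|_2^2}}\le\sqrt2 .
$$
Hence $\Gamma(f_2)\le2$. ∎

### 8.5 Proof of Theorem 3

The idea is to hide large gradients inside narrow cones. A robust factor is small at large gradients, so any good approximate minimizer must find one of the cones.

Let $0<\delta\le1/4$ and $\rho=1-2\delta$. Let $W\subset\mathbb R^d$ be a finite, possibly empty, set of vectors of a common norm $L>2$. Put $a_0(x)=\rho\sqrt{1+\|x\|_2^2}$, and $a_w(x)=w^\top x-1$ for $w\in W$. Define
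$$
\sigma_W(x)=\min_{t\in\mathbb R}\Bigl\{t+\frac13\sum_{i\in\{0\}\cup W}(a_i(x)-t)_+^3\Bigr\},\qquad
\varphi_W(x)=\sigma_W(x)+\delta\sqrt{1+\|x\|_2^2}.
$$
The sample is $\{\pm Te_1\}$, where $e_1$ is the first basis vector and $T=1+6/\delta^2$.

**Lemma 5.** *(i) $\varphi_W$ is a generator, $\|\nabla\varphi_W\|_2\le L+1$, and $\|\nabla\varphi_\emptyset\|_2\le1-\delta$.*

*(ii) If $W'\subseteq W$ contains every $w\in W$ with $w^\top x>\rho\|x\|_2$, then $\varphi_W=\varphi_{W'}$ near $x$.*

*(iii) If $W\ne\emptyset$, there is $\eta_*$ with $\|\eta_*\|_2\ge L-1$ such that, for every factor $f$ and every $\mu$ whose gradient $\eta=\nabla\varphi_W(\mu)$ lies in the unit ball,*
$$
\frac{J(\mu)}{J^*}\ge\frac{f(\eta)}{(1+\delta)f(\eta_*)}\ge\frac{L-2}{(1+\delta)\Gamma(f)} .\tag{8}
$$

*Proof.* (i) The expression being minimized is jointly convex in $(x,t)$, so $\sigma_W$ is convex. Its minimizer $t_W(x)$ is the unique solution of
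$$
\sum_i(a_i(x)-t)_+^2=1 .\tag{9}
$$
By the implicit function theorem, $t_W$ is $C^1$. Therefore
$$
\nabla\sigma_W=\sum_i(a_i-t_W)_+^2\,\nabla a_i
$$
is $C^1$, and it is a convex combination of the $\nabla a_i$. This gives the gradient bounds. The second term of $\varphi_W$ makes the Hessian positive definite. We also record that
$$
\max_ia_i-1\le t_W\le\sigma_W\le\max_ia_i .\tag{10}
$$

(ii) For $w\in W\setminus W'$, we have $a_w<a_0-1\le t_{W'}$ near $x$. There $t_{W'}$ also solves (9) for $W$, and the extra terms vanish.

(iii) Pick $w\in W$, and put $\mu_*=3w/L$ and $\eta_*=\nabla\varphi_W(\mu_*)$. By (10), $\sigma_W(\mu_*)\ge3L-2$ and $\sigma_W(0)\le1$. Convexity and (i) give
$$
3L-3\le\varphi_W(\mu_*)-\varphi_W(0)\le\eta_*^\top\mu_*\le3L+3 .
$$
Hence $\|\eta_*\|_2\ge L-1$ and $D_{\varphi_W}(0:\mu_*)\le6$.

The sample has $\bar x=0$ and $c\ge\delta(T-1)=6/\delta$. So (1) yields
$$
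J^*\le(1+\delta)\,c\,f(\eta_*),\qquad J(\mu)\ge c\,f(\eta).
$$
Also $J^*>0$, because the gradient is bounded. This proves the first inequality of (8). Definition 3, applied to the one-point family $\eta$, gives $\Gamma(f)\ge(L-2)f(\eta_*)/f(\eta)$, which is the second. ∎

We now reduce from SAT, with $\delta=1/4$ and so $\rho=1/2$. Take a formula with $k$ variables, where $k$ may be assumed large. Put $C=\lceil1/\epsilon\rceil$, choose a prime $r\in[k^C,2k^C]$, and index $d=r^2$ coordinates by $\mathbb F_r^2$.

View an assignment in $\{0,1\}^k$ as the coefficients of a polynomial $Q$ over $\mathbb F_r$ of degree less than $k$. Let $\chi_Q\in\{0,1\}^d$ be the indicator of its graph. Put
$$
W=\{\chi_Q/(2k):Q\text{ encodes a satisfying assignment}\},\qquad L=\frac{d^{1/4}}{2k}.
$$

The set $W$ may be exponentially large, yet the family $\varphi_W$, indexed by formulas, is explicit. Given $x$, sort its coordinates in decreasing order. For each $j\le d$, apply Fact B to the positions of the first $j$ coordinates. Let $\xi_1\ge\dots\ge\xi_d$ be the positive parts of the sorted coordinates, and put $\xi_{d+1}=0$. If $Q$ is on none of the $d$ lists, summation by parts gives
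$$
\chi_Q^\top x\le\sum_j(\xi_j-\xi_{j+1})\sqrt{kj}
\le\sqrt k\sum_j\frac{\xi_j}{\sqrt j}
\le\sqrt{k(1+\ln d)}\,\|x\|_2\le k\|x\|_2 .
$$
So $w=\chi_Q/(2k)$ satisfies $w^\top x\le\rho\|x\|_2$. By Lemma 5(ii), it suffices to keep the listed polynomials that encode satisfying assignments. There are polynomially many of them. Bisection in (9) then gives $\varphi_W(x)$ and $\nabla\varphi_W(x)$ in polynomial time.

Let $\mu$ be an $\alpha_d$-minimizer. If the formula is unsatisfiable, then $W=\emptyset$ and $\|\nabla\varphi_W(\mu)\|_2\le3/4$. If it is satisfiable, then $d^\epsilon\ge k^2$ gives, for large $k$,
$$
L-2>\tfrac54\,d^{1/4-\epsilon}\ge\tfrac54\,\alpha_d\,\Gamma(f^{(d)}).
$$
Then (8) forces $\|\nabla\varphi_W(\mu)\|_2>1$. One gradient evaluation therefore decides satisfiability. The reduction never evaluates the factor. ∎

### 8.6 Proofs of Theorem 4 and Corollary 1

**Part (i).** Use Lemma 5 with $\delta=1/d$ and
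$$
L=\rho\sqrt{\frac d{2\ln(4N+12)}}=(1-o(1))\Lambda .
$$
Note that $L\to\infty$. Let $w=Lz/\sqrt d$, with $z$ uniform in $\{-1,1\}^d$. For every fixed $x$, Hoeffding's inequality gives
$$
\Pr\bigl(w^\top x>\rho\|x\|_2\bigr)\le e^{-\rho^2d/(2L^2)}=\frac1{4(N+3)} .
$$

Fix the algorithm's random choices and run it on $\varphi_\emptyset$. Its queries, its output and the sample make up at most $N+3$ points, none of which depends on $w$. With probability at least $3/4$, they all satisfy $w^\top x\le\rho\|x\|_2$. In that case, by Lemma 5(ii), the run on $\varphi_{\{w\}}$ is identical, and the gradient at its output lies in the unit ball.

By averaging, there is a fixed $w$ for which this event has probability at least $3/4$ over the algorithm's choices. It must intersect the event of success. So (8) gives
$$
\alpha\,\Gamma(f)\ge\frac{L-2}{1+\delta}=(1-o(1))\Lambda .
$$

**Part (ii).** Put $M=\lfloor N/d^3\rfloor$. The standard random covering argument provides unit vectors $b_1,\dots,b_M$ and $\Lambda'=(1+o(1))\Lambda$ such that
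$$
\max_i|b_i^\top\eta|\ge\|\eta\|_2/\Lambda'\quad\text{for all }\eta .\tag{11}
$$
Indeed, fix $0<\zeta<1$ and put $t=(1-\zeta)/\Lambda$. For $d\ge3$, a coordinate of a uniform unit vector has density at least $\frac12(1-s^2)^{d/2}$ at $s\in[-1,1]$. It therefore exceeds $t$ with probability at least
$$
\frac1{2d}\bigl(1-(t+1/d)^2\bigr)^{d/2}=N^{-(1-\zeta)^2+o(1)} .
$$
Draw the $b_i$ independently and uniformly. For large $d$, a fixed unit vector has inner product at most $t$ with all of them with probability at most $\exp(-N^\zeta)$. A union bound over a $(1/d)$-net of the sphere, of size at most $(3d)^d$, gives (11) with $1/\Lambda'=t-1/d$. Now let $\zeta\to0$ slowly.

Consider the norm on $\mathbb R^{d+1}$ whose unit ball is the convex hull of the points $\pm(b_i,0)$ and $\pm(0,1)$. Its dual norm at $(\eta,1)$ is
$$
F_0(\eta)=\max\bigl(1,\max_i|b_i^\top\eta|\bigr).
$$
If $c=0$, the algorithm returns $\bar x$. Otherwise, by Lemma 1(ii), some shortest exit is either $(0,c)$ or of the form $(\pm tb_i,0)$ with $0<t\le c$. In the latter case the gradient bound gives $t\ge2^{-d}c$. By convexity, such an exit remains an exit when $t$ increases.

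The algorithm tests each direction $\pm b_i$ on a geometric grid of ratio $1+1/d$ covering $[2^{-d}c,c]$. This takes $O(Md^2)\le N$ queries. It returns $\bar x+h$ for the shortest exit found, counting $(0,c)$ among them. By Lemma 1, this point is a $(1+1/d)$-minimizer for $1/F_0$.

Put $\gamma=\Lambda'/\alpha$, which tends to infinity, and $F_1(\eta)=\max(F_0(\eta),\|\eta\|_2/\gamma)$. By (11), $F_0\le F_1\le\alpha F_0$. For a large enough integer $j$, the smooth function
$$
F(\eta)=\Bigl(1+\sum_i(b_i^\top\eta)^{2j}+(\|\eta\|_2/\gamma)^{2j}\Bigr)^{1/(2j)}
$$
satisfies $F_1\le F\le(1+1/d)F_1$. The algorithm's output is therefore a $(1+1/d)^2\alpha$-minimizer for the factor $f=1/F$. Since $F_1=1$ on the unit ball,
$$
\Gamma(f)\le(1+1/d)\sup_\eta\frac{\|\eta\|_2+1}{F_1(\eta)}\le(1+1/d)(\gamma+1)=(1+o(1))\frac\Lambda\alpha .
$$
This proves Theorem 4. ∎

**Corollary 1.** The NP-hardness follows from Lemma 2 and Theorem 3, applied with $\epsilon/2$.

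By (11), $F_0\le1/f_2\le\sqrt{1+\Lambda'^2}\,F_0$. So the algorithm above has ratio $(1+o(1))\Lambda$ for $f_2$.

For the matching lower bound, repeat part (i) with the generators $d\cdot\varphi_W$. Their total Bregman cost is $d$ times the cost for $\varphi_W$ with the factor $f(\eta)=f_2(d\eta)$. The first inequality of (8) then gives
$$
\alpha\ge\frac{d(L-1)}{(1+\delta)\sqrt{1+d^2}}=(1-o(1))\Lambda .
$$
This proves Corollary 1. ∎
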